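# RePI: One Critic Suffices for Policy Iteration, with a Sharp Trade-off between Critics and Return

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy iteration without an actor network. The policy is read off from fitted critics, and each critic is accurate only in mean square on the states it was trained on. Known methods that need coverage of just one good policy either store a growing number of critics or project them onto an actor class. We show that a single critic suffices. For an arbitrary function class with regression error $\epsilon$, our method finds a policy that is the softmax of one critic and has suboptimality $\tilde O(CH^3\epsilon^{2/3})$, where $H$ is the effective horizon and $C$ is the single-policy concentrability coefficient. With $m$ critics the exponent becomes $1-1/(2^{m+1}-1)$. We prove that this exponent is optimal for every $m$, both among arbitrary stationary rules that combine fits of the current policy and among fixed rules over a bounded window of recent policies. For such schemes, $(1+o(1))\log_2\ln(1/\epsilon)$ critics are necessary and sufficient for a loss nearly linear in $\epsilon$.

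## 1 Introduction

Generalized policy iteration alternates policy evaluation and policy improvement. With function approximation the two steps conflict: the critic is trained on the states of one policy and then used on the states of another.

Value-based methods keep one critic and act greedily on it. The new policy can move to states where the critic is wrong, so the classical guarantees require data that cover every policy (Munos, 2003; Scherrer, 2014).

Policy-based methods take small steps, and need a restart distribution that covers only one good policy (Kakade & Langford, 2002). Their policy, however, combines all past critics. With a nonlinear function class, this combination must be stored in full or projected onto an actor class, and the projection is a second source of error.

Xiao et al. (2021) proposed CASA, in which the policy is the softmax of the critic's own advantage head. They argue that the two projections of policy iteration should then reduce to one. They also conjecture that this design is an endpoint of a trade-off curve, along which the policy is given more freedom from the critic. They do not bound the return under function approximation. This leaves two questions. Can a critic that is its own actor have the guarantee of policy-based methods? And how much does additional freedom buy?

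We answer both, measuring freedom by the number $m$ of critics the policy may read. Let

$$\alpha_m=1-\frac1{2^{m+1}-1},\qquad\text{so that }\ \alpha_1=\tfrac23,\ \ \alpha_2=\tfrac67,\ \ \alpha_3=\tfrac{14}{15}.$$

Our contributions are the following.

(i) We give Refitted Policy Iteration (RePI). With one critic and a frozen copy, it has loss $\tilde O(CH^3\epsilon^{2/3})$. It uses no trust region, policy mixture or actor projection, and it assumes no convexity or low dimension of the function class.

(ii) With $m$ critics, RePI has loss $\tilde O(CH^3\epsilon^{\alpha_m})$.

(iii) We prove matching lower bounds on the exponent for every $m$. We also show that rules which use only the critics' rankings of the actions, such as greedy selection or voting, can suffer a loss that does not shrink with $\epsilon$.

| Method | Loss, up to logarithms | Critics in the policy |
|---|---|---|
| Approximate policy iteration | $C_{\rm all}H^2\epsilon$ | $1$ |
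| Conservative policy iteration (CPI) | $CH^2\epsilon$ | $O(\epsilon^{-2})$ |
| PSDP$_\infty$ (non-stationary) | $CH^2\epsilon$ | $O(H\ln\frac1\epsilon)$ |
| NSPI($m$) (non-stationary) | $\big(C+\frac{\gamma^mC_{\rm all}}{m(1-\gamma^m)}\big)H^2\epsilon$ | $m$ |
| **RePI** | $CH^3\epsilon^{2/3}$ | $1$ |
| **RePI** | $CH^3\epsilon^{\alpha_m}$ | $m$ |
| **RePI** | $CH^3\epsilon$ | $\lceil\log_2\ln\frac1\epsilon\rceil$ |

*Table 1: The first four rows are from Scherrer (2014). $C_{\rm all}$ stands for coefficients that involve every policy. They can be infinite when $C=1$.*

## 2 Preliminary

Consider an MDP with countable state space $\mathcal S$, finite action set $\mathcal A$, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Policies are stationary. We write $V^\pi$, $Q^\pi$ and $P_\pi$ for the value functions and the state transition matrix of $\pi$. The return from the initial distribution $\rho$ is $\mathcal J(\pi)=\rho V^\pi$. The discounted occupancy from a distribution $\nu$ is $d^\pi_\nu=(1-\gamma)\nu(I-\gamma P_\pi)^{-1}$.

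Training episodes start from a restart distribution $\nu$. For a comparator policy $\pi^*$, usually an optimal one, $C$ is the least constant with $d^{\pi^*}_\rho\le C\nu$.

Let $\mathrm{sp}(x)=\max_ax_a-\min_ax_a$. Policy evaluation is a call $\mathrm{Fit}(\pi,\sigma)$, where $\pi$ is the policy to evaluate and $\sigma$ is the policy that samples the states. We call Fit **$\epsilon$-accurate** if it always returns some $f:\mathcal S\times\mathcal A\to\mathbb R$ with

$$\mathbb E_{s\sim d^\sigma_\nu}\Big[\mathrm{sp}\big(f(s,\cdot)-Q^\pi(s,\cdot)\big)^2\Big]\le\epsilon^2. \tag{1}$$

Nothing else is assumed about $f$. The error $\epsilon$ includes approximation, estimation and optimization error. Only advantages matter in (1), since the span ignores state-dependent offsets.

A **rule** is a map $g$ from $(\mathbb R^{\mathcal A})^m$ to distributions on $\mathcal A$. An **$m$-critic actor** is a policy of the form $s\mapsto g(f_1(s,\cdot),\dots,f_m(s,\cdot))$.

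## 3 Methodology

### 3.1 Motivation

Sharing parameters does not by itself remove the conflict. Consider the natural iteration

$$\pi_{k+1}=\mathrm{softmax}\big(\mathrm{Fit}(\pi_k,\pi_k)/\tau\big)$$

on the following MDP. At the initial state $s_0$, *stop* pays $\gamma$ and terminates, while *go* pays $0$ and leads to $s_1$. At $s_1$, *good* pays $1$, *bad* pays $0$, and both terminate. Let $\pi^*$ stop and let $\nu=d^{\pi^*}_\rho$, so $C=1$. Take any $\tau\le\gamma/(4\ln(2/\epsilon))$.

Suppose $\pi_k$ plays *bad* with probability at least $1/2$, as the uniform policy does. After an exact fit, $\pi_{k+1}$ plays *go* with probability at most $e^{-\gamma/2\tau}\le\epsilon^2/4$, and *bad* with probability at most $e^{-1/\tau}$. The next fit may therefore swap the two values at $s_1$ without violating (1). The two actions at $s_0$ are now nearly tied, so $\pi_{k+2}$ plays *go* with probability at least $2/5$, and *bad* with probability at least $1/2$. Every second iterate loses at least $\gamma/5$, however small $\epsilon$ is.

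What we need is a critic that is accurate on the states of *its own* actor. This is a fixed-point condition, and Fit need not be contractive or even continuous. We use the order of time instead. The law of the first $j+1$ states depends on only the first $j$ actions. So if the current actor is reliable for $j$ steps, refitting on its states should give an actor that is reliable for $j+1$ steps. We show that with a softmax actor, the failure probabilities add across refits and do not multiply.

### 3.2 Formulation

For $\epsilon\in(0,1)$ and $m\ge1$, set

$$\Lambda=\ln\frac{e|\mathcal A|H}{\epsilon^2},\qquad T=\lceil H\Lambda\rceil,\qquad \kappa=m\Lambda\epsilon,\qquad \tau_i=H\kappa^{\,1-\frac{2^i-1}{2^{m+1}-1}}.$$

We assume $\kappa\le1$, since otherwise the bounds below hold for every policy. Then $\tau_1\le\dots\le\tau_{m+1}=H$, and

$$\tau_1=H\kappa^{\alpha_m},\qquad (H\kappa/\tau_i)^2\,\tau_{i+1}=\tau_1\quad(1\le i\le m). \tag{2}$$

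Let $\mathrm{clip}(z)_a=\max\{z_a-\max_bz_b,\,-\Lambda\}$. Our actor $\Pi(f_1,\dots,f_m)$ is defined at each state by

$$z_0=0,\qquad z_i=f_i(s,\cdot)/\tau_i+\mathrm{clip}(z_{i-1}),\qquad \Pi(f_1,\dots,f_m)(\cdot|s)=\mathrm{softmax}(z_m). \tag{3}$$

For $m=1$ this is $\mathrm{softmax}(f_1/\tau_1)$, the policy of the CASA architecture. For $m>1$, the first critic resolves small differences between actions. Each later critic can overrule all earlier ones, but only when it sees a larger difference.

> **Algorithm 1 (RePI).** Let $\pi_0$ be uniform. For $k=1,\dots,2T$:
>
> 1. For $i=1,\dots,m$, set $h_0=0$, compute
> $$h_j=\mathrm{Fit}\big(\pi_{k-1},\ \Pi(f_1,\dots,f_{i-1},h_{j-1},\dots,h_{j-1})\big),\qquad j=1,\dots,T,$$
> and set $f_i=h_T$.
> 2. Set $\pi_k=\Pi(f_1,\dots,f_m)$.

Each $h_j$ overwrites $h_{j-1}$, and no data are kept between calls. RePI makes $2mT^2$ calls and holds at most $2m$ critics between them: $m$ for the frozen policy and $m$ for the new one.

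### 3.3 Consistency of Evaluation and Improvement

The first theorem says that the new actor is nearly greedy for the true action values *on its own states*. It needs no coverage assumption, and $\pi_k$ may be arbitrarily far from $\pi_{k-1}$.

**Theorem 1.** *Suppose Fit is $\epsilon$-accurate, and let $\delta=40m^2\Lambda^2H\epsilon^{\alpha_m}$. Then for every $k\ge1$,*

$$\mathbb E_{s\sim d^{\pi_k}_\nu,\ a\sim\pi_k(\cdot|s)}\Big[\max_bQ^{\pi_{k-1}}(s,b)-Q^{\pi_{k-1}}(s,a)\Big]\le\delta .$$

Approximate monotonicity and global near-optimality follow.

**Theorem 2.** *Suppose Fit is $\epsilon$-accurate. Then $\nu V^{\pi_k}\ge\nu V^{\pi_{k-1}}-H\delta$ for every $k\ge1$. For every comparator $\pi^*$,*

$$\frac1T\sum_{k=T+1}^{2T}\big(\mathcal J(\pi^*)-\mathcal J(\pi_k)\big)\le3CH^2\delta=120\,m^2\Lambda^2\,CH^3\epsilon^{\alpha_m}.$$

Stopping at a uniformly random $k\in\{T+1,\dots,2T\}$ returns a single $m$-critic actor with this expected loss. For $\epsilon<1/e$ and $m=\lceil\log_2\ln(1/\epsilon)\rceil$, we have $\epsilon^{\alpha_m}\le e\epsilon$.

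The proofs are in Appendix A. They show that critic $i$ is the highest one to have failed with probability of order $(H\kappa/\tau_i)^2$ at most. When this happens, critic $i+1$ limits the loss per step to order $\Lambda\tau_{i+1}$. Equation (2) balances these contributions.

### 3.4 Least Squares and Sample Complexity

Fit can be implemented with ordinary episodes. Run $\sigma$ from $\nu$ for a geometric time to obtain $s\sim d^\sigma_\nu$. Play a uniform action $a$ and then follow $\pi$, stopping with probability $1-\gamma$ after each action, including $a$. Let $Y$ be $H$ times the last reward, so that $\mathbb E[Y|s,a]=Q^\pi(s,a)$.

Write $\bar f(s,a)=f(s,a)-|\mathcal A|^{-1}\sum_bf(s,b)$, and let $\|\cdot\|_\sigma$ be the $L^2$ norm under the law of $(s,a)$. Given a class $\mathcal F$, Fit returns a minimizer of $\sum(\bar f(s,a)-Y)^2$ over $n$ fresh episodes.

**Corollary 1.** *Let $\mathcal F$ be a finite class of $[0,H]$-valued functions. Suppose that*

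$$\min_{f\in\mathcal F}\|\bar f-\bar Q^\pi\|_\sigma^2\le\frac{\epsilon^2}{12|\mathcal A|}$$

*for all $\pi,\sigma$ of the form (3) with critics in $\mathcal F\cup\{0\}$. Then $n=O\big(|\mathcal A|H^2\epsilon^{-2}\ln(mT|\mathcal F|/p)\big)$ suffices for the conclusions of Theorems 1 and 2 to hold with probability at least $1-p$.*

When the advantages are realizable, loss $\xi$ therefore takes $\tilde O\big(|\mathcal A|H^4(CH^3/\xi)^{2/\alpha_m}\ln|\mathcal F|\big)$ episodes. The rate is $\xi^{-3}$ with one critic and $\xi^{-2}$ with doubly logarithmically many.

## 4 The Trade-off Curve

We now show that $\alpha_m$ is not an artifact of the actor (3).

An **$(m,W)$-scheme** starts from the uniform policy $\pi_0$ and produces $m$-critic actors $\pi_1,\pi_2,\dots$. Each critic of $\pi_k$ must be the answer to a call $\mathrm{Fit}(\pi_{k'},\sigma)$ with $k-W\le k'<k$. A call names the iterate $k'$ that it evaluates. The scheme may make any number of calls, use arbitrary sampling policies, keep every answer, and even know the MDP.

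RePI is an $(m,1)$-scheme with a fixed rule. Mirror descent on $Q^\pi$, truncated to its last $m$ critics, has window $W=m$. A rule is **ordinal** if it uses only the order, with ties, in which each critic ranks the actions.

**Theorem 3.** *Let $m,W\ge1$, let $\epsilon\in(0,\frac12]$, and let $c_m=\big[96(m+1)(4m)^{2m^2(m+2)}\big]^{-1}$. In each case below there are a finite two-action MDP and an $\epsilon$-accurate Fit, with $H\le W(4m)^{O(m)}\ln(1/\epsilon)$ and with $C=1$ for an optimal $\pi^*$, such that the stated bound holds for all $k\ge1$.*

*(i) Let $W=1$. Every $(m,1)$-scheme, even one that chooses a new rule at each iteration, has*
$$\mathcal J(\pi^*)-\mathcal J(\pi_k)\ge c_m\,\epsilon^{\alpha_m}.$$

*(ii) Let a rule $g$ be given in advance. Every $(m,W)$-scheme that uses $g$ has*
$$\mathcal J(\pi^*)-\mathcal J(\pi_k)\ge c_m\,\epsilon^{\alpha_m}/W.$$

*(iii) Every $(m,W)$-scheme that uses only ordinal rules has*
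$$\mathcal J(\pi^*)-\mathcal J(\pi_k)\ge c_m/W.$$

The proof is in Appendix B. A critic that can influence the actor through small errors uses them to write its own codeword into the action sequence. Few critics' codewords fit any one sequence. So a critic can be badly wrong wherever its codeword appears, and for every sampling policy some critic still satisfies (1).

To survive this, the actor needs a critic that it ignores at one scale of error and obeys at the next. Our instance has $m+1$ steps between scales, and each of the $m$ critics can guard only one of them.

**Corollary 2.** *Consider the schemes in case (i), or those in case (ii) with $W\le m$.*

*(a) For fixed $m$, the largest $\alpha$ for which a loss of $C\epsilon^\alpha\,\mathrm{poly}(H,\Lambda)$ can be guaranteed is $\alpha_m$.*

*(b) For every sufficiently large constant $b$, the least $m$ for which a loss of $C\epsilon(H\Lambda)^b$ can be guaranteed is $(1+o(1))\log_2\ln(1/\epsilon)$ as $\epsilon\to0$.*

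*Proof.* Theorem 2 gives achievability in both parts. For fixed $m$, the instances of Theorem 3 have $H,\Lambda=O(\ln(1/\epsilon))$, which proves (a). For (b), let $m\le(1-\iota)\log_2\ln(1/\epsilon)$ with $\iota>0$ fixed. Then $\ln(\epsilon^{\alpha_m}/\epsilon)\ge\frac12\ln^\iota(1/\epsilon)$, whereas $\ln(W/c_m)$ and $\ln(H\Lambda)$ are at most polynomial in $\ln\ln(1/\epsilon)$. So the lower bound exceeds $\epsilon(H\Lambda)^b$ for small $\epsilon$. ∎

## 5 Related Works

Reading the policy from an advantage head goes back at least to O'Donoghue et al. (2017), and is the design of CASA (Xiao et al., 2021). Single-policy guarantees originate with CPI (Kakade & Langford, 2002) and PSDP (Bagnell et al., 2003). Scherrer (2014) identifies their memory cost and proposes NSPI($m$) as a compromise. Its bound retains an all-policy term for every finite $m$. Our passage from Theorem 1 to Theorem 2 follows his error propagation argument.

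Policy mirror descent sums past critics (Abbasi-Yadkori et al., 2019). The sum costs nothing to store for linear critics (Agarwal et al., 2021). For general parametrizations, the analyses include an actor approximation or compatibility error (Alfano et al., 2023; Li et al., 2026). StaQ (Davey et al., 2025) keeps the last $M$ critics and converges when $M$ is large enough in terms of $\gamma$, with evaluation errors measured in the supremum norm.

The closest algorithm is SV-API (Sandhu & Parr, 2026). It already holds the evaluated policy fixed while the sampling policy is updated, as our inner loop does for $m=1$. Its improvement bound is conditional on the sampling policy having become aligned with the next policy. Theorem 1 has no such hypothesis and holds after a fixed number of refits.

Our induction over time resembles forward training in imitation learning (Ross & Bagnell, 2010), which stores one predictor per time step. DAgger (Ross et al., 2011) uses one predictor but requires a no-regret learner, which (1) does not provide.

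Lemma A.2 is a form of the composition argument from differential privacy (Dwork et al., 2010). The lower bound borrows the tracing idea of fingerprinting codes (Boneh & Shaw, 1998), as used in adaptive data analysis (Hardt & Ullman, 2014). Doubly exponential grids like (2) appear in batched bandits (Perchet et al., 2016).

## 6 Limitation

Our bound has one more factor of $H$ than that of CPI. Only the exponent of $\epsilon$ is shown to be sharp, among bounds polynomial in $H$. RePI needs finitely many actions and rollouts from the restart distribution.

Theorem 3 concerns the worst evaluation routine that satisfies (1), and is not a sample complexity lower bound. It does not cover actors with a clock or recurrent memory, critics of unbounded age, or adaptively chosen non-ordinal rules when $W>1$.

The conjecture of Xiao et al. is informal and is phrased in terms of gradient alignment. Our curve concerns the guaranteed return. We use their policy architecture when $m=1$, but make no claim about their gradient updates.

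## 7 Ethics and Reproducibility Statement

This work is theoretical and uses no data or experiments. All parameters are specified, and the appendices contain complete proofs.

## 8 Conclusion

A critic can serve as its own actor and still need coverage of only one good policy, provided it is refitted on its own states while the evaluated policy stays fixed. The price is the exponent $2/3$ on the regression error. Each additional critic roughly halves the distance of this exponent from $1$, and no scheme covered by Theorem 3 does better. The optimal dependence on the horizon and the corresponding curve for recurrent actors remain open.

## References

- Y. Abbasi-Yadkori, P. Bartlett, K. Bhatia, N. Lazić, C. Szepesvári, G. Weisz. POLITEX: Regret bounds for policy iteration using expert prediction. *ICML*, 2019.
- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
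- C. Alfano, R. Yuan, P. Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. *NeurIPS*, 2023.
- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.
- D. Boneh, J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Transactions on Information Theory*, 1998.
- A. Davey, A. Shilova, B. Driss, R. Akrour. StaQ: A finite memory approach to discrete action policy mirror descent. arXiv:2506.13862, 2025.
- C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- X. Li, Y. Zhang, N. Jiang. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811, 2026.
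- R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.
- B. O'Donoghue, R. Munos, K. Kavukcuoglu, V. Mnih. Combining policy gradient and Q-learning. *ICLR*, 2017.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- D. Sandhu, R. Parr. Approximate next policy sampling: Replacing conservative target policy updates in deep RL. arXiv:2605.05481, 2026.
- B. Scherrer. Approximate policy iteration schemes: A comparison. *ICML*, 2014.
- C. Xiao, H. Shi, J. Fan, S. Deng, H. Yin. CASA: Bridging the gap between policy improvement and policy evaluation with conflict averse policy iteration. arXiv:2105.03923, 2021.

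## Appendix A. Proofs of the Upper Bounds

Fix an iteration $k$. Write $Q=Q^{\pi_{k-1}}$, let $f_1,\dots,f_m$ be the critics of $\pi_k$, and put $\mathcal E_f(s)=\mathrm{sp}(f(s,\cdot)-Q(s,\cdot))$. For the analysis only, define the ideal actors

$$\pi^{(i)}=\Pi(f_1,\dots,f_{i-1},Q,\dots,Q),\qquad 1\le i\le m.$$

An *episode* starts at $s_0\sim\nu$ and ends with probability $1-\gamma$ after each action. It visits states $s_0,\dots,s_{N-1}$, and $\mathbb P^\pi$ denotes its law under $\pi$. For $\phi\ge0$,

$$\mathbb E^\pi\sum_{t<N}\phi(s_t)=H\,\mathbb E_{d^\pi_\nu}[\phi]. \tag{4}$$

A *history* is a sequence $(s_0,a_0,\dots,s_t)$. We identify a set of histories with the event that the episode begins with one of them. All fits are fixed functions below, and probabilities refer to a fresh episode.

**Lemma A.1.** *At every state:*

*(i) $\mathrm{sp}\big(\log\Pi(f_1,\dots,f_m)-\log\Pi(f'_1,\dots,f'_m)\big)\le\sum_l\mathrm{sp}(f_l-f'_l)/\tau_l$ for any critics $f_l,f'_l$.*

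*(ii) If $Q(s,a)<\max_bQ(s,b)-2\Lambda\tau_i$, then $\pi^{(i)}(a|s)\le e^{-\Lambda}$.*

*Proof.* (i) The map $z\mapsto(\max\{z_a,\max_bz_b-\Lambda\})_a$ is monotone and commutes with adding constants, so it is nonexpansive in span. It differs from $\mathrm{clip}(z)$ by a constant vector. Likewise, $\log\mathrm{softmax}(z)$ differs from $z$ by a constant vector. The claim follows by induction along (3).

(ii) Call such actions *bad*. We show that for each $l\ge i$, every bad action lies at least $\Lambda$ below the maximum of $z_l$. This holds for $l=i$, because clip takes values in $[-\Lambda,0]$.

Suppose it holds for $l<m$. Let $b$ maximize $z_l$ and let $a$ be bad. Then $b$ is not bad, so $Q(s,b)>Q(s,a)$. Also $\mathrm{clip}(z_l)_b=0$ and $\mathrm{clip}(z_l)_a=-\Lambda$. Hence $z_{l+1}(b)-z_{l+1}(a)\ge\Lambda$. The case $l=m$ gives (ii). ∎

**Lemma A.2.** *Let $\pi,\pi'$ be positive policies with $\mathrm{sp}(\log\pi(\cdot|s)-\log\pi'(\cdot|s))\le v(s)$. Let $B$ be a set of histories, none a prefix of another, such that $\sum_{u<t}v(s_u)^2\le1/\Lambda$ for every $(s_0,\dots,s_t)\in B$. Then*

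$$\mathbb P^\pi(B)\le e\,\mathbb P^{\pi'}(B)+e^{-\Lambda}.$$

*Proof.* Let $Z_u=\ln(\pi(a_u|s_u)/\pi'(a_u|s_u))$. Given $s_u$, and under $\pi$, this variable lies in an interval of length $v(s_u)$ and satisfies $\mathbb Ee^{-Z_u}=1$. Hoeffding's lemma first gives $\mathbb EZ_u\le v(s_u)^2/8$, and then, for $\lambda>0$,

$$\mathbb Ee^{\lambda Z_u}\le\exp\big((\lambda+\lambda^2)v(s_u)^2/8\big).$$

Take $\lambda=2\Lambda$. The process

$$M_t=\exp\Big(\lambda\sum_{u<t}Z_u-\frac{\lambda+\lambda^2}8\sum_{u<t}v(s_u)^2\Big),$$

frozen when the episode ends, is a nonnegative supermartingale with $M_0=1$.

On a history in $B$ with $\sum_{u<t}Z_u>1$, we have $\ln M_t\ge2\Lambda-\frac14-\frac\Lambda2\ge\Lambda$. By Ville's inequality, these histories have total $\mathbb P^\pi$-probability at most $e^{-\Lambda}$. Every other history in $B$ has likelihood ratio at most $e$. ∎

Define the *failure time* of a critic $f$ at level $i$ by

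$$t_i(f)=\min\Big\{t<N:\ \sum_{u\le t}\mathcal E_f(s_u)^2>\frac{\tau_i^2}{m^2\Lambda}\Big\},$$

with $\min\emptyset=\infty$. If $f=\mathrm{Fit}(\pi_{k-1},\sigma)$, then (1), (4) and Markov's inequality give

$$\mathbb P^\sigma\big(t_i(f)<\infty\big)\le q_i:=\frac{m^2\Lambda H\epsilon^2}{\tau_i^2}. \tag{5}$$

**Lemma A.3.** *For each $i$, $\ \mathbb P^{\pi^{(i)}}\big(t_i(f_i)<T\big)\le T(eq_i+e^{-\Lambda})$.*

*Remark.* The algorithm cannot run $\pi^{(i)}$, because it does not know $Q$. The lemma says that refitting nevertheless produces a critic that is reliable on this policy's episodes.

*Proof.* Let $h_0,\dots,h_T$ be the critics of stage $i$, and let $\sigma_j=\Pi(f_1,\dots,f_{i-1},h_j,\dots,h_j)$. Put $F_j=\{t_i(h_j)<j\}$, so that $F_0=\emptyset$. For $j<T$,

$$F_{j+1}\subseteq F_j\cup B,\qquad B=\big\{t_i(h_{j+1})\le j\ \text{ and }\ t_i(h_{j+1})\le t_i(h_j)\big\}.$$

Represent $B$ by the histories that end at time $t=t_i(h_{j+1})$. None is a prefix of another.

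By Lemma A.1(i) and the monotonicity of $\tau_l$, the pair $\pi^{(i)},\sigma_j$ admits $v=m\mathcal E_{h_j}/\tau_i$. On $B$ we have $t\le t_i(h_j)$, so $\sum_{u<t}v(s_u)^2\le1/\Lambda$. Since $h_{j+1}=\mathrm{Fit}(\pi_{k-1},\sigma_j)$, Lemma A.2 and (5) give

$$\mathbb P^{\pi^{(i)}}(B)\le e\,\mathbb P^{\sigma_j}\big(t_i(h_{j+1})<\infty\big)+e^{-\Lambda}\le eq_i+e^{-\Lambda}.$$

Summing over $j<T$ bounds $\mathbb P^{\pi^{(i)}}(F_T)$ as claimed. ∎

**Proof of Theorem 1.** Write $t_i=t_i(f_i)$, and define

$$B_i=\{t_i<T\ \text{ and }\ t_i\le t_l\text{ for all }l>i\}.$$

*Step 1: the probability of $B_i$.* Represent $B_i$ by histories that end at $t_i$. The pair $\pi_k,\pi^{(i)}$ admits $v=\sum_{l\ge i}\mathcal E_{f_l}/\tau_l$. On $B_i$, Cauchy–Schwarz gives

$$\sum_{u<t_i}v(s_u)^2\le m\sum_{l\ge i}\frac1{\tau_l^2}\sum_{u<t_i}\mathcal E_{f_l}(s_u)^2\le\frac1\Lambda .$$

Since $\tau_i\le H$, we have $e^{-\Lambda}\le q_i/e$. Also $T\le2H\Lambda$. Lemmas A.2 and A.3 now give

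$$\mathbb P^{\pi_k}(B_i)\le eT(eq_i+e^{-\Lambda})+e^{-\Lambda}\le9Tq_i\le18(H\kappa/\tau_i)^2. \tag{6}$$

*Step 2: the loss at one step.* Let $\ell(s)=\max_bQ(s,b)-\sum_a\pi_k(a|s)Q(s,a)$, which lies in $[0,H]$. For $t<\min\{N,T\}$, let $I_t$ be the largest $i$ with $t_i\le t$, and let $I_t=0$ if there is none. We claim that

$$\ell(s_t)\le2\Lambda\tau_{I_t+1}+\epsilon^2. \tag{7}$$

If $I_t=m$, this holds because $\tau_{m+1}=H$. If $I_t=i<m$, then $\mathcal E_{f_l}(s_t)\le\tau_l/m$ for all $l>i$. By Lemma A.1(i), the log-ratio of $\pi_k$ and $\pi^{(i+1)}$ at $s_t$ has span at most $1$. Both are probability vectors, so $\pi_k(\cdot|s_t)\le e\,\pi^{(i+1)}(\cdot|s_t)$. Lemma A.1(ii) gives $\ell(s_t)\le2\Lambda\tau_{i+1}+e|\mathcal A|He^{-\Lambda}$, which is (7).

*Step 3: summing.* If $I_t=i\ge1$, then $B_i$ occurs and $t\ge t_i$. The event $B_i$ is determined by the history at time $t_i$, and given that history, $N-t_i$ has mean $H$. So the expected number of steps with $I_t=i$ is at most $H\,\mathbb P^{\pi_k}(B_i)$.

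The steps $t\ge T$ contribute at most $H^2\gamma^T\le H\epsilon^2$ to the expected sum of $\ell$. By (4), (7), (6) and (2),

$$\mathbb E_{d^{\pi_k}_\nu}[\ell]\le2\Lambda\Big(\tau_1+\sum_{i=1}^m\mathbb P^{\pi_k}(B_i)\,\tau_{i+1}\Big)+2\epsilon^2\le2\Lambda(1+18m)\tau_1+2\epsilon^2\le40m\Lambda\tau_1 .$$

Finally, $\tau_1=H(m\Lambda\epsilon)^{\alpha_m}\le m\Lambda H\epsilon^{\alpha_m}$. ∎

**Proof of Theorem 2.** Let $\ell_k$ be the function $\ell$ at iteration $k$, and let $y_k=(I-\gamma P_{\pi_k})^{-1}\ell_k\ge0$. Theorem 1 says that $\nu y_k\le H\delta$. The Bellman equation gives

$$V^{\pi_k}-V^{\pi_{k-1}}=(I-\gamma P_{\pi_k})^{-1}\big(\max_aQ^{\pi_{k-1}}(\cdot,a)-V^{\pi_{k-1}}\big)-y_k .$$

The function in the last parentheses is nonnegative, so applying $(I-\gamma P_{\pi_k})^{-1}$ can only increase it. Hence

$$V^{\pi_k}\ge\max_aQ^{\pi_{k-1}}(\cdot,a)-y_k .$$

This gives the first claim. It also gives $V^{\pi^*}-V^{\pi_k}\le\gamma P_{\pi^*}(V^{\pi^*}-V^{\pi_{k-1}})+y_k$. Unrolling $T$ times, for $k>T$,

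$$\mathcal J(\pi^*)-\mathcal J(\pi_k)\le\gamma^TH+\sum_{t<T}\rho(\gamma P_{\pi^*})^ty_{k-t}.$$

Sum over $k=T+1,\dots,2T$. Each pair $(t,k-t)$ appears once, and $1\le k-t\le2T$. Moreover $\sum_{t\ge0}\rho(\gamma P_{\pi^*})^t=Hd^{\pi^*}_\rho\le HC\nu$. So the average loss is at most

$$\gamma^TH+\frac{HC}T\sum_{l=1}^{2T}\nu y_l\le\epsilon^2+2CH^2\delta\le3CH^2\delta.\qquad∎$$

**Proof of Corollary 1.** Condition on everything before a call, and write $\bar Q=\bar Q^\pi$. For $f\in\mathcal F$, let $X_f=(\bar f-Y)^2-(\bar Q-Y)^2$.

The quantity $\mathbb E[Y|s,a]-\bar Q(s,a)$ does not depend on $a$, and $\bar f-\bar Q$ has mean zero over $a$. So $\mathbb EX_f=\|\bar f-\bar Q\|_\sigma^2$. Also $|X_f|\le4H|\bar f-\bar Q|\le8H^2$, and hence $\mathbb EX_f^2\le16H^2\mathbb EX_f$.

By Bernstein's inequality and a union bound, with probability at least $1-p'$, every empirical mean is within $\frac12\mathbb EX_f+O(H^2\ln(2|\mathcal F|/p')/n)$ of $\mathbb EX_f$. The empirical minimizer $f$ then satisfies

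$$\|\bar f-\bar Q\|_\sigma^2\le3\min_{f'\in\mathcal F}\|\bar f'-\bar Q\|_\sigma^2+O\big(H^2\ln(2|\mathcal F|/p')/n\big).$$

Since $\mathrm{sp}(x)^2\le2\sum_a\bar x_a^2$, the left side of (1) is at most $2|\mathcal A|$ times this quantity. That is at most $\epsilon^2$ for the stated $n$ and $p'=p/(2mT^2)$. A union bound over the calls finishes the proof. ∎

## Appendix B. Proof of the Lower Bounds

We treat cases (i) and (ii) of Theorem 3 together, and case (iii) at the end.

The actions are $\pm1$. Every fit will have the form $f(s,a)=a\,x(s)/2$, and we call $x(s)$ its *report*. Its span error at $s$ is $|x(s)-G^\pi(s)|$, where $G^\pi(s)=Q^\pi(s,+1)-Q^\pi(s,-1)$ is the *true gap*. A rule is then a function $g:\mathbb R^m\to[-1,1]$ that maps the reports to the mean action.

### B.1 Scales, influence and codewords

For $0\le j\le m+1$, let

$$\Delta_j=\epsilon^{\,1-\frac{2^j-1}{2^{m+1}-1}},\qquad\eta_j=(4m)^{-j}.$$

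Then $\epsilon=\Delta_0<\dots<\Delta_{m+1}=1$, and $(\epsilon/\Delta_j)^2\Delta_{j+1}=\epsilon^{\alpha_m}$ for $0\le j\le m$. Set

$$D_j=\{0,\pm\Delta_0,\dots,\pm\Delta_j\}\ \text{ in case (i)},\qquad D_j=[-\Delta_j,\Delta_j]\ \text{ in case (ii)}.$$

A *level-$j$ witness* for argument $i$ of a rule $g$ is a pair $x^+,x^-\in D_j^m$ that differ only in coordinate $i$ and satisfy $g(x^+)-g(x^-)\ge\eta_j$. Let $S_j(g)$ be the set of arguments that have a level-$j$ witness.

**Lemma B.1.** *For every rule $g$ there is $j\in\{0,\dots,m\}$ such that $|g(x)-g(x')|\le\eta_j/4$ whenever $x,x'\in D_{j+1}^m$ agree on $S_j(g)$.*

*Proof.* The $m+2$ sets $S_0(g)\subseteq\dots\subseteq S_{m+1}(g)$ are subsets of $\{1,\dots,m\}$, so $S_j(g)=S_{j+1}(g)$ for some $j$. Pass from $x$ to $x'$ one coordinate at a time. Each changed coordinate lies outside $S_{j+1}(g)$, so it changes $g$ by less than $\eta_{j+1}$. The total change is at most $m\eta_{j+1}=\eta_j/4$. ∎

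An actor may use the same fit in several arguments. For a map $\psi$ from $\{1,\dots,m\}$ to itself, write $g_\psi(x)=g(x_{\psi(1)},\dots,x_{\psi(m)})$.

We define finite alphabets $\Sigma_j\subseteq D_j$ for $0\le j\le m$. In case (i), let $\Sigma_j=D_j$. In case (ii), choose one level-$j$ witness for each $\psi$ and each $i\in S_j(g_\psi)$, and let $\Sigma_j$ consist of $0$ and all their coordinates. In both cases,

$$|\Sigma_j|\le M:=(4m)^{m+2}.$$

Let $\theta=\eta_m/8$. Let $\Omega$ be a set of $\lceil16m/(\theta\epsilon)^2\rceil$ *labels*, and let $n=2\lceil16\theta^{-4}\ln|\Omega|\rceil$.

**Lemma B.2.** *There are codewords $b(\omega)\in\{\pm1\}^n$ for $\omega\in\Omega$, each with equally many entries of either sign, with the following property. For every $a\in\{\pm1\}^n$, at most $2/\theta^2$ labels satisfy $\langle a,b(\omega)\rangle\ge\theta n$.*

*Proof.* Choose the first half of each word uniformly and independently, and let the second half be its negative. By Hoeffding's inequality, a given pair has inner product above $\theta^2n/2$ with probability at most $e^{-\theta^4n/16}\le|\Omega|^{-2}$. So some choice has no such pair.

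If $r$ labels satisfy the inequality for $a$, then Cauchy–Schwarz applied to the sum of their words gives $(r\theta n)^2\le n(rn+r^2\theta^2n/2)$. Hence $r\le2/\theta^2$. ∎

### B.2 The MDP and the evaluation routine

**The MDP.** The first $L=Wmn$ time steps are divided into $W$ consecutive *segments*. Each segment consists of $m$ *blocks* of $n$ steps. Let $H=2L$, so that $\gamma^L\ge1/2$ and $H\le W(4m)^{O(m)}\ln(1/\epsilon)$.

There is one *component* for each phase $\varphi\in\mathbb Z_{3W}$ and level $j\in\{0,\dots,m\}$. The initial distribution $\rho$ gives it mass

$$p_j=\frac{(\epsilon/\Delta_j)^2}{6W(m+1)}.$$

The remaining mass is on an absorbing state with zero reward.

An initial state of component $(\varphi,j)$ also carries a random table $U$. The table has an independent uniform entry $U(\beta,w,\omega,y)\in\Sigma_j$ for every block $\beta$ of every segment, every $w\in\{1,\dots,W\}$, every label $\omega$ and every sign $y$.

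For $L$ steps the state records the actions played, and no reward is paid. We call these states *interior*. The last of these transitions draws an independent uniform sign $z$ and enters a *leaf*, which also records $z$. At the leaf, action $z$ pays $\Delta_{j+1}$ and action $-z$ pays $0$. Both lead to the absorbing state.

Any policy $\pi^*$ that plays $z$ at the leaves is optimal. Take $\nu=d^{\pi^*}_\rho$, so $C=1$. No component can be entered from outside. So for every $\sigma$, the distribution $d^\sigma_\nu$ gives component $(\varphi,j)$ mass at most $p_j$.

**The fits.** For each iterate $\pi_k$ and label $\omega$, we define a fit $f_{k,\omega}$. It reports $0$ at the absorbing state. In a component of phase $\varphi$, let the *age* of $k$ be the number $w\in\{1,\dots,3W\}$ with $w\equiv\varphi-k\pmod{3W}$.

If $w>W$, the fit reports the true gap $G^{\pi_k}$ throughout the component.

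If $w\le W$, call the fit *traced* at a state if some completed block of segment $w$ has actions $a$ with $\langle a,b(\omega)\rangle\ge\theta n$. The fit reports as follows.

- At step $t$ of block $\beta$, it reports $U(\beta,w,\omega,b_t(\omega))$ if $\beta$ lies in segments $1,\dots,w$ or if the fit is traced. Otherwise it reports the true gap.
- At a leaf, it reports $0$ if it is traced, and the true gap $z\Delta_{j+1}$ otherwise.

The call $\mathrm{Fit}(\pi_k,\sigma)$ returns the $f_{k,\omega}$ that minimizes the left side of (1) over $\omega$.

**Lemma B.3.** *Against every $(m,W)$-scheme, this routine is $\epsilon$-accurate.*

*Proof.* Fix a component and a table. We prove the following statement by induction on $k$.

$(\ast)$ If $k$ has age $w\le2W$ and $\bar w=\min\{w,W\}$, then $G^{\pi_k}$ vanishes in segments $1,\dots,\bar w$, and nowhere depends on the actions played in those segments.

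Rewards and the sign $z$ do not depend on the recorded actions. So it suffices to show that after segment $\bar w$, the policy $\pi_k$ does not depend on the actions in segments $1,\dots,\bar w$. This is clear for $\pi_0$. For $k\ge1$, the critics of $\pi_k$ have ages $w'\in\{w+1,\dots,w+W\}$.

Suppose $W<w\le2W$. Then $W<w'\le3W$, so all these critics report $z\Delta_{j+1}$ at the leaves. This does not depend on any past action.

Suppose $w\le W$. Then $w<w'\le2W$, so $(\ast)$ applies to the policies these critics evaluate. Each report is determined by the table, the time, the true gap of the evaluated policy and, if $w'\le W$, the actions in segment $w'$. None of these depends on the actions in segments $1,\dots,w$. This proves $(\ast)$.

By $(\ast)$, a fit that is not traced reports either the true gap, or an element of $\Sigma_j$ at a state where the true gap is zero. Its error is at most $\Delta_j$. A traced fit has error at most $2$. By Lemma B.2, for a given $k$, at most $2m/\theta^2$ labels are traced at any state. Averaging the left side of (1) over $\omega$ therefore gives at most

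$$3W\sum_{j=0}^mp_j\Delta_j^2+\frac{8m}{\theta^2|\Omega|}\le\frac{\epsilon^2}2+\frac{\epsilon^2}2 .$$

The minimizing label does at least as well as the average. ∎

### B.3 Proof of Theorem 3

Fix $k\ge1$. We can write $\pi_k$ as a rule applied to fits $f_{k-w_i,\omega_i}$, $1\le i\le m$, with $1\le w_i\le W$ and with the pairs $(w_i,\omega_i)$ distinct. To do so, merge repeated fits, pad with unused labels, and replace the rule by the corresponding $g_\psi$. Call the resulting rule $g$.

Take $j$ from Lemma B.1 and let $S=S_j(g)$. By the choice of alphabets, each $i\in S$ has a level-$j$ witness $x^{i,+},x^{i,-}\in\Sigma_j^m$.

We work in the component with level $j$ and phase $\varphi\equiv k$. There, critic $i$ has age $w_i$, and all reports of these critics lie in $D_{j+1}$. In case (i) this is because $W=1$, so every interior report is a table entry. In case (ii) it is because all action values lie in $[0,\Delta_{j+1}]$.

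*Step 1: a favorable table.* For $i\in S$, let $\beta_i$ be block $i$ of segment $w_i$. Call the table *favorable* if

$$U(\beta_i,w_l,\omega_l,y)=x^{i,y}_l\qquad\text{for all }i\in S,\ 1\le l\le m,\ y=\pm1 .$$

These conditions concern at most $2m^2$ distinct entries, so they hold with probability at least $M^{-2m^2}$. Fix a favorable table.

*Step 2: all critics in $S$ become traced.* Consider the blocks $\beta_i$ in time order. Suppose that at the start of $\beta_i$, every critic $l\in S$ whose block came earlier is traced. Then every critic $l\in S$ reports from the table during $\beta_i$, either because $w_l\ge w_i$ or because it is traced.

For $l\ne i$ we have $x^{i,+}_l=x^{i,-}_l$. So at step $t$ of this block, the report vector agrees on $S$ with $x^{i,b_t}$, where $b=b(\omega_i)$. By Lemma B.1, the conditional mean of the action $a_t$ is within $\eta_j/4$ of $g(x^{i,b_t})$. Since $b$ is balanced,

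$$\sum_{t=1}^nb_t\,\mathbb E[a_t\mid\text{past}]\ge\frac n2\big(g(x^{i,+})-g(x^{i,-})\big)-\frac{n\eta_j}4\ge\frac{n\eta_j}4\ge2\theta n .$$

By the Azuma–Hoeffding inequality, $\langle a,b\rangle<\theta n$ has conditional probability at most $e^{-\theta^2n/2}\le1/(2m)$. Otherwise critic $i$ is traced from then on. So with probability at least $1/2$, all critics in $S$ are traced at the leaf.

*Step 3: the actor errs at the leaf.* Which critics are traced is determined before $z$ is drawn. Condition on a path on which all critics in $S$ are traced. Let $x(z)$ be the report vector at the leaf with sign $z$. Both $x(+1)$ and $x(-1)$ vanish on $S$, so Lemma B.1 gives $|g(x(+1))-g(x(-1))|\le1/4$. The actor plays $-z$ with probability

$$\frac12-\frac{g(x(+1))-g(x(-1))}4\ge\frac14 .$$

The loss from every initial state is nonnegative. Combining the three steps,

$$\mathcal J(\pi^*)-\mathcal J(\pi_k)\ge p_j\cdot M^{-2m^2}\cdot\frac12\cdot\frac14\cdot\gamma^L\Delta_{j+1}\ge\frac{(\epsilon/\Delta_j)^2\Delta_{j+1}}{96\,W(m+1)M^{2m^2}}=\frac{c_m\,\epsilon^{\alpha_m}}W .$$

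This proves (i) and (ii).

*Case (iii).* Use the same construction with $\Delta_j=\epsilon$ and $D_j=\Sigma_j=\{0,\pm\epsilon\}$ for all $j$, but let the correct action at each leaf pay $1$. The true gap at a leaf is then $z$. Lemma B.3 holds unchanged, since the errors of traced fits are still at most $2$.

An ordinal rule sees only the signs of the reports. So the conclusion of Lemma B.1 extends from $D_{j+1}^m$ to all of $\mathbb R^m$, and Steps 1–3 apply as written. Now $p_j=1/(6W(m+1))$ and an error at the leaf costs $1$, so the loss is at least $c_m/W$. ∎
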